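# The Worth of a Bump: A Smoothed Analysis of Planning with Contact Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Blindfolded Traveler's Problem, a collision reveals how far along a roadmap edge the robot was stopped. We ask what this measurement is worth. We consider $k$ obstacles, each given by an inequality that is linear in $p$ unknown coefficients, under a prior of bounded density. The robot learns which of its parts was touched, but not by which obstacle. Let $M$ bound the size of the instance, its Lipschitz constants and the concentration of the prior. We give a policy that reads $O(p^3\log M)$ bits per contact and, with probability $1-1/M$, collides at most $2p-1$ times with each obstacle on any roadmap. Its cost is $O(pk)$ times that of the shortest valid path. For $p\ge2$ the constant $2p-1$ is optimal. If the touched part is unknown, the count stays linear in $k$, with larger constants that depend on the number of parts. Without the density assumption, the worst-case count is $\Theta(k^{p-1})$ for fixed $p\ge2$ and known $k$, even with exact readings. Logarithmically many bits are also necessary.

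## 1 Introduction

A robot that follows a roadmap by touch learns two things from a collision: that the edge is invalid, and how far along the edge it was stopped. Saund, Choudhury, Srinivasa and Berenson built both into the *Blindfolded Traveler's Problem* (BTP) [1, 2]. The second quantity, the *blockage* $\eta$, drives their particle filter, but the guarantees in [1] do not exploit it. The complexity proof fixes $\eta=1$. The bound relative to the shortest valid length $w^*$ is $2Kw^*$, where $K$ counts the shorter invalid paths. On a dense roadmap, one obstacle can make $K$ exponentially large.

Picture an arm reaching among $k$ round objects. Four points determine a sphere, so one might hope to finish after about $4k$ collisions. Three things stand in the way. The robot does not know which object it touched. It can probe only along the roadmap, whose edges may be in very special position. Finally, its readings have finite precision. This leads to our question:

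> How many collisions does a blindfolded traveler need if it makes full use of the blockages, and how precisely must it measure them?

The main idea is that *contacts that are much cheaper to describe together than apart are very likely to come from one obstacle*. This gives a test for grouping contacts that needs no general position assumption on the roadmap. Each further collision with an obstacle then either measures it in a new direction or joins two groups of its contacts. Roughly, the first can happen $p$ times and the second $p-1$ times.

For the linearly parameterized obstacles of Section 3, our contributions are:

- A grouping test that is correct with high probability under every smooth prior. (Section 4)
- A policy with at most $2p-1$ collisions per obstacle under such priors, when the touched part is reported. Optimism, Collision Measure and Thompson Sampling obey the same bound given exact readings and the exact posterior. (Sections 5.1, 5.2)
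- A bound linear in $k$ when the touched part is not reported. (Section 5.3)
- Proofs that $2p-1$ is optimal, and that smoothness and logarithmic precision are both needed. (Section 6)

For example, an arm modeled by equal balls, which senses which ball is touched, needs at most $7k$ collisions among $k$ randomly perturbed spherical objects, with high probability. This count depends on neither the roadmap nor the number of joints.

## 2 Related Work

The BTP descends from the Canadian Traveler's Problem [3]. With $k$ blocked *edges*, the optimal deterministic competitive ratio is $2k+1$, attained by backtracking [4]. We use the same backtracking, but each of our obstacles may block any number of edges. Lim et al. [5] treat correlated blockages over a finite set of worlds and compare with the best policy, whereas we compare with a traveler who knows the world. Some restriction on shapes is unavoidable, since navigation by touch among arbitrary obstacles has unbounded competitiveness in three or more dimensions [6]. The Manifold Particle Filter [7] uses contact locations for estimation. We know of no earlier bound for the BTP in terms of the number of obstacles alone.

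The closest mathematics is geometric probing. Cole and Yap [8] determine a convex $k$-gon with $3k$ finger probes, and Dobkin, Edelsbrunner and Yap [9] treat polytopes. There the prober chooses its lines freely and measures exactly. Their observation that three collinear contacts certify a side is the planar ancestor of our test. Jabbari et al. [10] use collinearity against adversarial queries, and Hardt and Moitra [11] use linear dependence to recognize inliers under a general position assumption. Our test works for any $p$, along arbitrary prescribed curves, at finite precision.

Our priors come from smoothed analysis [12], under which many geometric computations are known to need only logarithmic precision [13]. In smoothed online learning [14] the queries are perturbed. Here the queries are arbitrary and the hidden world is perturbed. We borrow three tools: the log-determinant potential of linear bandits [15], minimization over partitions as in the Dilworth truncation [16], and the triangular criterion for linear independence [17].

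## 3 Problem Statement

### 3.1 The Traveler

As in [1], the traveler moves from $v_s$ to $v_g$ in a known directed graph with edge set $\mathcal E$ and weights $w$. Attempting a valid edge $e$ crosses it at cost $w(e)$. Attempting an invalid edge is a *collision*: it costs $2\eta(e)w(e)$ and leaves the traveler where it was. As in the backtracking policy of [1], a crossed edge can be retraced at the same cost.

A sensor of *resolution* $\varepsilon$ reports some $y\in\varepsilon\mathbb Z\cap[0,1]$ with $|y-\eta(e)|\le\varepsilon$. An *exact* sensor reports $\eta(e)$.

### 3.2 Obstacles and Priors

The robot has $s$ parts. A *track* $r$ is a pair of an edge and a part, so there are $n=s|\mathcal E|$ tracks. An *obstacle* is a vector $\theta$ in the closed unit ball $\Theta\subset\mathbb R^p$. Its *gap* on track $r$ at time $t\in[0,1]$ is

$$f_r(t,\theta)=g_r(t)+\langle a_r(t),\theta\rangle. \tag{1}$$

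Here $g_r$ and $a_r$ are known Lipschitz functions, determined by the part and the configuration. The first coordinate of $a_r$ is always $1$. We call the first coordinate of $\theta$ its *offset*, and write $\theta\oplus u$ for $\theta$ with the offset raised by $u$.

For $\theta\in\mathbb R^p$, let $\tau_r(\theta)$ be the first $t$ with $f_r(t,\theta)\le0$. If there is one, $\theta$ *meets* $r$. Otherwise we set $\tau_r(\theta)=2$.

A *world* is a list of $k\ge1$ obstacles. An edge is invalid if an obstacle meets one of its tracks, and $\eta(e)$ is the earliest such time. If $v_s$ is in collision, no attempt is made, so every attempt begins with all gaps positive. Except in Section 5.3, a collision also reports a part in contact. We attribute the collision to one obstacle touching that part, whose identity stays hidden.

After scaling $f$ so that $\theta\in\Theta$, the model includes:

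- **Spheres.** A robot ball of radius $\rho_0$ at $x$ and an obstacle of radius $\rho$ at $c$ have gap $|x|^2+(|c|^2-(\rho+\rho_0)^2)-2\langle x,c\rangle$. For a robot made of equal balls in $\mathbb R^3$, this gives $p=4$.
- **Polynomial obstacles** of bounded degree in configuration space, with $s=1$.
- **Ceilings.** A point $(x,z)\in\mathbb R^{p-1}\times\mathbb R$ has gap $\ell(x)-z$ to the graph of an unknown affine function $\ell$.

A prior is *$\sigma$-smooth* if, for every $u$, any $u$ of the obstacles have joint density at most $\sigma^{-pu}$. An example is an arbitrary world whose coefficients receive independent noise of density at most $1/\sigma$.

The *scale* $M$ is any integer $M\ge\max\{20,n,k,2p,1/\sigma\}$ such that, on all tracks,

$$|g_r|,\,|a_r|\le M,\qquad |g_r(t)-g_r(t')|+|a_r(t)-a_r(t')|\le M|t-t'|. \tag{2}$$

Thus for $\theta\in\Theta$ the gap is $M$-Lipschitz in $t$ and at most $2M$ in absolute value.

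## 4 Representing the Belief by Certified Contacts

Fix an integer $B\ge1$, and put

$$\varepsilon=M^{-B},\qquad J=M^{6p},\qquad L=24p^2.$$

**Explanations.** A grazing contact says little about an obstacle, so we exclude it. Call $\theta$ *stable on $r$* if

$$|\tau_r(\theta\oplus u)-\tau_r(\theta)|\le J|u|\quad\text{for all }u\in\mathbb R. \tag{3}$$

A *record* is a pair $c=(r,y)$ of a track and a possible reading, and we write $a_c=a_r(y)$. An obstacle $\theta\in\Theta$ *explains* $c$ if it is stable on $r$, meets $r$ with gap exactly zero at time $\tau_r(\theta)$, and satisfies $|\tau_r(\theta)-y|\le\varepsilon$. In that case

$$|f_r(y,\theta)|\le M\varepsilon. \tag{4}$$

An obstacle that is stable on all tracks explains every record it causes.

**Description length.** For a set $C$ of at most $2p$ records, with repeats counted as separate elements, define

$$Q_C=I+\varepsilon^{-2}\sum_{c\in C}a_ca_c^{\mathsf T},\qquad h(C)=\tfrac12\log_M\det Q_C.$$

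Informally, $h(C)$ is the number of base-$M$ digits of an obstacle that $C$ determines. It is nondecreasing in $C$. Since $|a_c|\ge1$ and the eigenvalues of $Q_C$ are at most $M^4\varepsilon^{-2}$,

$$h(\{c\})\ge B,\qquad h(C)\le p(B+2). \tag{5}$$

**The test.** A nonempty $C$ is *linked* if every partition into $u\ge2$ blocks satisfies

$$h(C_1)+\dots+h(C_u)>h(C)+L. \tag{6}$$

It is *certified* if it is linked and a single $\theta\in\Theta$ explains all its records. A world $(\theta_1,\dots,\theta_k)$ is *regular* if:

- **(R1)** every obstacle is stable on every track;
- **(R2)** whenever $C$ is certified and $\theta_{\lambda(c)}$ explains $c$ for each $c\in C$, the map $\lambda$ is constant.

**Lemma 1.** *Under a $\sigma$-smooth prior, the world is regular with probability at least $1-1/M$.*

The lemma covers all possible records at once, so it applies however the robot chooses its edges. Appendix A proves it through a Kraft-type inequality for contact patterns.

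## 5 Strategies

### 5.1 Certified Optimism (CO)

An edge is *refuted* if, for some certified set $C$ of observed records and some track $r$ of the edge, every $\theta\in\Theta$ that explains $C$ and is stable on $r$ meets $r$.

In a regular world, refuted edges are invalid. Indeed, by (R1) and (R2) one true obstacle caused all of $C$. That obstacle explains $C$ and is stable on $r$, so it meets $r$.

```
Algorithm 1: Certified Optimism
1  Remove all refuted edges and all edges that caused a collision.
2  Find a shortest path from v_s to v_g. If there is none, stop.
3  Follow the path. On reaching v_g, stop.
4  On a collision, store its record, retrace to v_s, and go to 1.
```

CO uses $M$ but needs no other knowledge of $k$ or of the prior.

**Lemma 2.** *Let $B=101p^3$. An obstacle that is stable on all tracks causes at most $2p-1$ collisions on edges that are unrefuted when attempted.*

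**Theorem 1.** *Let the prior be $\sigma$-smooth, let the touched part be reported, and let the resolution be $M^{-101p^3}$. With probability at least $1-1/M$, CO collides at most $2p-1$ times with each obstacle and, if a valid path exists, reaches $v_g$ at cost at most*

$$\big(2(2p-1)k+1\big)\,w^*.$$

For fixed $p$, CO runs in polynomial time when $g_r$ and $a_r$ are polynomials of bounded degree with rational coefficients. The proofs for this section are in Appendix B.

### 5.2 Bayesian Strategies

A Bayesian traveler need not run the test, because its posterior already reflects the outcome.

**Corollary 1.** *Suppose the touched part is reported.*

*(a) Under the assumptions of Theorem 1, consider any policy that attempts only edges whose posterior probability of being valid is at least $M^{-1/2}$. With probability at least $1-2M^{-1/2}$, it collides at most $2p-1$ times with each obstacle.*

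*(b) With an exact sensor and any prior that has a density, consider any policy that attempts only edges of positive posterior probability of being valid. Almost surely, it collides at most $2p-1$ times with each obstacle.*

Part (b) covers Optimism in the Face of Uncertainty, Collision Measure and Thompson Sampling from [1], when they use the exact posterior.

### 5.3 When the Touched Part Is Unknown

Joint torques do not identify the part in contact. The count nevertheless remains linear in $k$, and it suffices to perturb the offsets. Call a prior *offset-smooth* if, given all other coefficients, the offsets are independent with densities at most $1/\sigma$.

**Theorem 2.** *Let $R=\binom{s+p}{p}^p$. Let the prior be $\sigma$-smooth or offset-smooth, and let a collision report only a reading of resolution $M^{-9p^2s(R+1)^2}$. There is a policy that, with probability at least $1-1/M$, collides at most $R$ times with each obstacle and, if a valid path exists, reaches $v_g$ at cost at most $(2Rk+1)w^*$.*

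## 6 Lower Bounds

All lower bounds use a point robot under ceilings and hold for randomized policies. A run that never reaches a reachable goal counts as infinitely many collisions. The proofs are in Appendix C.

**The constant.** Not knowing which obstacle was touched costs $p-1$ collisions per obstacle, on top of the $p$ that match its coefficients.

**Theorem 3.** *Let $p\ge2$, $k\ge3$ and $N=(2p-1)k-3p+2$. There is an instance, $\sigma$-smooth for some $\sigma>0$ and with a valid path in every world, with the following property. For every $\beta\in(0,1]$, every policy makes at least $(1-\beta)N-2$ collisions with probability at least $\beta^2$, even with an exact sensor.*

Taking $\beta=1/N$ and $M>N^2$ shows that the total $(2p-1)k$ in Theorem 1 cannot be lowered by more than $3p+1$.

**The prior.** An adversary can imitate one obstacle with several others, and can do so recursively.

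**Theorem 4.** *Let $p\ge2$, and let the world be any list of at most $k$ obstacles, with $k$ known. Suppose the sensor is exact and the touched part is reported. On every roadmap, some policy reaches the goal whenever possible with at most $(p+2)k^{p-1}$ collisions. On some roadmap, every policy has a world with a valid path in which its expected number of collisions is at least $\frac12\big((k/(p-1))^{p-1}-1\big)$.*

**The sensor.** With $\frac13\log_2M-O(1)$ bits, one obstacle can force polynomially many collisions.

**Theorem 5.** *For every $m\ge3$ there is an instance with $k=1$, $p=3$, scale $M=10m^3$, a $(1/M)$-smooth prior and a valid path in every world, such that the following holds. If $\eta$ is rounded to the nearest multiple of $1/m$, every policy makes at least $(m-1)/2$ collisions in expectation.*

## 7 Conclusions

For linearly parameterized obstacles under a smooth prior, logarithmically many bits of the blockage make the number of collisions independent of the roadmap. When the touched part is known, the optimal rate is $2p-1$ collisions per obstacle.

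These are guarantees in principle, since our constants ask for far more precision than a real sensor has. We do not know whether the factor $p^3$ in the precision is needed, nor the best constant in Theorem 2. Obstacles defined by several simultaneous inequalities, such as boxes, lie outside the model and are a natural next case.

# Appendix

## A Analysis of the Test

### A.1 Stability

Each $\tau_r$ is lower semicontinuous and nondecreasing in the offset. Hence (3) need only be checked for rational $u$, and all sets below are Borel.

Suppose $S_1,\dots,S_u\subset\Theta$ each meet every line in the offset direction in measure at most $\delta$. For distinct indices $l_1,\dots,l_u$, both kinds of prior satisfy

$$\Pr[\theta_{l_j}\in S_j\text{ for all }j]\le(M^{2p}\delta)^u. \tag{7}$$

For offset-smooth priors this is immediate. For $\sigma$-smooth priors it follows from $\operatorname{vol}S_j\le2^{p-1}\delta$.

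**Lemma 3.** *(a) Under either kind of prior, (R1) fails with probability at most $1/(2M)$.*

*(b) If $\theta$ is stable on $r$ and does not meet $r$, then $f_r(t,\theta)\ge1/J$ for all $t$.*

*Proof.* (a) Fix a track and all coefficients but the offset. Then $\tau_r$ is a nondecreasing function of the offset with values in $[0,2]$. Each unstable offset is an endpoint of a closed interval on which $\tau_r$ grows by more than $J$ times the length. By the Vitali covering lemma, these intervals are covered by the fivefold dilates of a disjoint subfamily. That subfamily has total length at most $2/J$, so the unstable offsets have measure at most $10/J$. By (7), the failure probability is at most $10nkM^{2p}/J\le10/M^2\le1/(2M)$.

(b) Put $u=f_r(t,\theta)>0$. Then $\tau_r(\theta\oplus(-u))\le1$ while $\tau_r(\theta)=2$, so (3) gives $Ju\ge1$. □

### A.2 Counting Contact Patterns

Let $E_C=\{v:v^{\mathsf T}Q_Cv\le1\}$. Its volume is $\omega M^{-h(C)}$, where $\omega\le2^p$ is the volume of $\Theta$.

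**Lemma 4.** *If $\theta$ and $\theta'$ both explain $C$, then $\theta-\theta'\in M^2E_C$. Hence the obstacles explaining $C$ have volume at most $M^{3p-h(C)}$.*

*Proof.* Let $v=\theta-\theta'$. By (4), $|\langle a_c,v\rangle|\le2M\varepsilon$ for $c\in C$. So $v^{\mathsf T}Q_Cv\le4+4M^2|C|\le M^4$. □

**Lemma 5.** *Fix tracks $r_1,\dots,r_m$ with $m\le2p$. Let $\mathcal Y$ be the family of lists $C=((r_1,y_1),\dots,(r_m,y_m))$ that are explained by a single obstacle. Then*

$$\sum_{C\in\mathcal Y}M^{-h(C)}\le M^{9p^2}.$$

*Proof.* For each $C\in\mathcal Y$ choose an obstacle $\theta_C$ explaining it. Put $\rho=1/(2MJ)$. We show that the ellipsoids $\theta_C+\rho E_C$ overlap little.

Fix $\theta=\theta_C$, a vector $v\in\rho E_C$ and a record $(r,y)\in C$. Write $\tau=\tau_r(\theta)$. We have $|v|\le\rho$ and $|\langle a_r(y),v\rangle|\le\rho\varepsilon$. So for all $t\in[0,1]$,

$$|\langle a_r(t),v\rangle|\le\rho\varepsilon+\rho M|t-y|\le\frac{2\varepsilon+|t-\tau|}{2J}. \tag{8}$$

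Let $t'=\tau_r(\theta+v)$. We claim that $|t'-\tau|\le2\varepsilon$.

Suppose $t'<\tau$, and put $u=(2\varepsilon+\tau-t')/(2J)$. By (8), $f_r(t',\theta)\le u$, so $\tau_r(\theta\oplus(-u))\le t'$. Stability gives $\tau-t'\le Ju=\varepsilon+(\tau-t')/2$. Thus $\tau-t'\le2\varepsilon$.

For the other direction, put $u=2\varepsilon/J$ and $t''=\tau_r(\theta\oplus u)$. Stability gives $\tau\le t''\le\tau+2\varepsilon<2$. Hence $t''\in[0,1]$ and $f_r(t'',\theta)\le-u$. By (8), $f_r(t'',\theta+v)\le0$, so $t'\le\tau+2\varepsilon$. This proves the claim.

It follows that $|\tau_r(\theta+v)-y|\le3\varepsilon$. At most seven readings lie within $3\varepsilon$ of a given number, so each point of $\mathbb R^p$ lies in at most $7^m$ of the ellipsoids. All of them lie in the ball of radius $2$. Comparing volumes,

$$\sum_{C\in\mathcal Y}M^{-h(C)}\le7^{2p}(2/\rho)^p=(196\,M^{6p+1})^p\le M^{9p^2}.\qquad\square$$

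### A.3 Proof of Lemma 1

Fix $m\le2p$, tracks $r_1,\dots,r_m$ and a nonconstant map $\lambda:\{1,\dots,m\}\to\{1,\dots,k\}$. There are at most $2p(nk)^{2p}\le M^{5p^2}$ choices.

Let $C$ be a certified list on these tracks. The fibers of $\lambda$ split it into blocks $C_1,\dots,C_u$ with $2\le u\le2p$. By smoothness, Lemma 4 and (6), the probability that every block is explained by its assigned obstacle is at most

$$\prod_{j=1}^uM^{4p-h(C_j)}\le M^{8p^2-L-h(C)}.$$

By Lemma 5, the sum over $C$ is at most $M^{17p^2-L}$. So (R2) fails with probability at most $M^{22p^2-L}\le M^{-2}$. Adding the bound of Lemma 3(a) finishes the proof. □

## B Analysis of the Strategies

### B.1 Certified Optimism

Here $B=101p^3$.

**Lemma 6.** *Let $C$ be a certified set of fewer than $2p$ observed records, and let some $\theta$ explain both $C$ and $c=(r,y)$. If $h(C\cup\{c\})-h(C)<B/2$, then the edge of $r$ is refuted.*

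*Proof.* By the matrix determinant lemma, the hypothesis says that $1+\varepsilon^{-2}a_c^{\mathsf T}Q_C^{-1}a_c<1/\varepsilon$. So $a_c^{\mathsf T}Q_C^{-1}a_c<\varepsilon$.

Let $\theta'$ explain $C$ and be stable on $r$. Lemma 4 and the Cauchy–Schwarz inequality give $|\langle a_c,\theta-\theta'\rangle|\le M^2\sqrt\varepsilon$. With (4),

$$f_r(y,\theta')\le M\varepsilon+M^2\sqrt\varepsilon\le M^{3-B/2}<1/J.$$

By Lemma 3(b), $\theta'$ meets $r$. □

*Proof of Lemma 2.* Suppose $\theta$ causes $2p$ such collisions, with records $c_1,\dots,c_{2p}$ in order. Let $\Psi_0=0$ and

$$\Psi_t=\min_\Pi\sum_{C\in\Pi}\big(h(C)-B/2\big),$$

where $\Pi$ ranges over the partitions of $\{c_1,\dots,c_t\}$. We claim that

$$\Psi_{t-1}\le\Psi_t-B/2+L. \tag{9}$$

Take an optimal partition for $\Psi_t$, and let $C\cup\{c_t\}$ be the block containing $c_t$. There are three cases.

1. *$C$ is empty.* Delete the block. By (5), the sum falls by at least $B/2$.
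2. *$C$ is nonempty and not linked.* Then $C$ has a partition into at least two blocks whose values of $h$ sum to at most $h(C)+L\le h(C\cup\{c_t\})+L$. Replace $C\cup\{c_t\}$ by these blocks. The number of blocks grows, so the sum falls by at least $B/2-L$.
3. *$C$ is linked.* Since $\theta$ explains $C$, it is certified. The edge of $c_t$ was unrefuted, so Lemma 6 gives $h(C\cup\{c_t\})-h(C)\ge B/2$. Removing $c_t$ lowers the sum by at least $B/2$.

Each case yields a partition of $\{c_1,\dots,c_{t-1}\}$, which proves (9). Therefore $\Psi_{2p}\ge pB-2pL$. The one-block partition and (5) give $\Psi_{2p}\le p(B+2)-B/2$. Together these imply $B\le4pL+4p\le100p^3$, a contradiction. □

*Proof of Theorem 1.* By Lemma 1 we may assume the world is regular. Lemma 2 bounds the collisions. CO removes only invalid edges, so if a valid path exists, every round finds a path of length at most $w^*$. Each failed round costs at most $2w^*$, and the last round costs at most $w^*$. □

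**Running time.** CO stores at most $|\mathcal E|$ records, so it examines at most $(|\mathcal E|+1)^{2p}$ sets per edge and round. Condition (6) compares products of rational determinants. For fixed $p$ and bounded degree, the remaining conditions are first-order sentences over the reals with a bounded number of variables and polynomials of bounded degree. Such sentences are decidable in time polynomial in their bit length [18].

### B.2 Proof of Corollary 1

(a) Let $Z_t$ be the posterior probability that the world is irregular, given the first $t$ attempts. This is a nonnegative martingale with mean at most $1/M$. By Doob's maximal inequality, it stays below $M^{-1/2}$ except with probability $M^{-1/2}$. A refuted edge is valid only in irregular worlds, so its posterior probability of being valid is at most $Z_t$. Thus, except with probability $M^{-1/2}+M^{-1}$, the world is regular and no refuted edge is attempted. Apply Lemma 2.

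(b) For each large $M=2^i$, round the readings to resolution $M^{-101p^3}$ and define regularity and refutation at that scale. Apply Lemma 1 to the uniform prior on $\Theta^k$. By the Borel–Cantelli lemma, Lebesgue-almost every world is regular at all large scales. The same then holds almost surely under any prior with a density.

An edge refuted at infinitely many scales is invalid in every such world that produces the history. Almost surely its posterior probability of being valid is zero, and it is not attempted. So each attempted edge is unrefuted at all large scales. If an obstacle caused $2p$ collisions, we could choose one scale large enough for the world and for those $2p$ attempts. This contradicts Lemma 2. □

### B.3 Proof of Theorem 2

Now $B=9p^2s(R+1)^2\ge81p^2$. Say that $\theta$ explains an observation $(e,y)$ if it explains $(r,y)$ for some track $r$ of $e$.

**Few obstacles can imitate one.** Consider the event that $p+1$ distinct obstacles of the world explain, one each, $p+1$ possible observations that a single $\theta\in\Theta$ also explains.

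Fix the tracks used by $\theta$, the indices of the $p+1$ obstacles, and the tracks they use. There are at most $M^{3(p+1)}$ choices. By Lemma 5 and (5), at most $M^{9p^2+p(B+2)}$ lists of readings are possible. By (4) and (7) with $\delta=M^2\varepsilon$, the obstacles explain a given list with probability at most $M^{(2p+2-B)(p+1)}$. Multiplying, the event has probability at most $M^{25p^2-B}\le M^{-2}$.

By Lemma 3(a), with probability at least $1-1/M$ this event fails and (R1) holds. Assume so from now on.

**The policy.** A tuple in $\Theta^p$ *covers* a set of observations if each is explained by some member. Call $e$ *excluded* if there is a set $C$ of at most $R$ past observations, possibly empty, such that:

- a single obstacle explains $C$; and
- every tuple that covers $C$, and whose members are stable on the tracks of $e$, has a member meeting a track of $e$.

At most $p$ true obstacles caused such a $C$. Padded to length $p$ with true obstacles, repeated if necessary, they form a stable covering tuple. So excluded edges are invalid. Run Algorithm 1 with "excluded" in place of "refuted".

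**The count.** Suppose one obstacle causes observations $(e_0,y_0),\dots,(e_R,y_R)$, in order. Since $e_i$ was not excluded, some tuple $T_i$ covers the observations with index $j<i$, is stable on the tracks of $e_i$, and meets none of them. Define

$$P_j(\theta_1,\dots,\theta_p)=\prod_{l=1}^p\ \prod_{r\text{ a track of }e_j}f_r(y_j,\theta_l).$$

Each $P_j$ has degree at most $s$ in each vector $\theta_l$. Such polynomials form a space of dimension $R$, so the matrix $(P_j(T_i))_{0\le i,j\le R}$ is singular.

Every entry has absolute value at most $M^{2ps}$. By (4), entries with $j<i$ have absolute value at most $\varepsilon M^{2ps}$. By Lemma 3(b), diagonal entries are at least $J^{-ps}$. Every nonidentity permutation uses an entry with $j<i$, so the determinant is at least

$$M^{-6p^2s(R+1)}-(R+1)!\,\varepsilon\,M^{2ps(R+1)}.$$

This is positive because $B>8p^2s(R+1)+(R+1)^2$, a contradiction. The cost bound follows as in Theorem 1. □

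## C Proofs for Section 6

A *post* above a site $x\in\mathbb R^{p-1}$ is a vertical edge from a foot up to a top. A *gate* from hub $v$ to hub $v'$ is a family of routes $v\to\text{foot}\to\text{top}\to v'$ with straight edges. Hubs and feet lie below all ceilings in use. The free region is convex, so collisions occur only on posts.

The *depth* of a ceiling at a post is the height of the top minus the height of the ceiling there. The post is invalid exactly when its largest depth is nonnegative, and that depth determines $\eta$.

**Lemma 7.** *Suppose the traveler must cross one of $N$ candidate posts, of which exactly one, chosen uniformly, is valid. Suppose that until it is tried, all outcomes agree with a fixed table in which every candidate is invalid. Then the number of collisions on candidates is at least a variable that is uniform on $\{0,\dots,N-1\}$, even conditionally on the policy's random choices.*

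*Proof.* Fix the random choices. List the candidates in the order in which the policy first tries them against the table, and append those it never tries. The real run agrees with this run until it tries the valid post, whose position in the list is uniform. □

### C.1 Proof of Theorem 3

**Roadmap.** Choose centers $o_1,\dots,o_{k-1}\in\mathbb R^{p-1}$ at mutual distance at least $3$. Inscribe a nondegenerate simplex $x_{j,0},\dots,x_{j,p-1}$ in the unit sphere about $o_j$. The sites of group $j$ are these $p$ vertices and the $p-1$ midpoints $(x_{j,0}+x_{j,i})/2$ for $i\ge1$. The post above a site $x$ of group $j$ has its top at height

$$\ell_j(x)=-|x|^2+|x-o_j|^2-1.$$

The vertex posts form a gate from $v_s$ to a middle hub. The midpoint posts form a gate from that hub to $v_g$.

All tops lie on or below the paraboloid $z=-|x|^2$, and vertex tops lie on it. The graph of the affine function $\ell_j$ passes strictly above all tops of other groups. The tangent plane to the paraboloid at a vertex top passes strictly above every other top.

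**Prior.** Let $\kappa>0$ be small. Draw independent *reference depths* $\alpha_{j,i}$ uniformly from $[2\kappa,3\kappa]$. Let ceiling $j$ be the affine function with depth $\alpha_{j,i}$ at $x_{j,i}$. Then make three changes.

1. Choose a vertex $x_{j_1,i_1}$ uniformly. Change the depth of ceiling $j_1$ there to a fresh uniform value in $[-\kappa,-\kappa/2]$.
2. Choose $(j_2,i_2)$ uniformly with $j_2\ne j_1$ and $i_2\ge1$. Change the depth of ceiling $j_2$ at $x^*=x_{j_2,i_2}$ to a fresh uniform value in $[-5\kappa,-4\kappa]$.
3. Add the $k$th ceiling $|x^*|^2-2\langle x^*,x\rangle+\langle v,x-x^*\rangle-\alpha_{j_2,i_2}$, with $v$ uniform in $[-\kappa,\kappa]^{p-1}$.

For small $\kappa$, ceiling $j$ meets only posts of group $j$. The last ceiling meets only the post above $x^*$, where it restores the reference depth.

Given the two choices, the $pk$ coefficients are an invertible affine image of $pk$ independent uniform variables. The prior thus has bounded density and bounded support, so it is $\sigma$-smooth for some $\sigma>0$.

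**First gate.** Only the post above $x_{j_1,i_1}$ is valid, and every other vertex post shows its reference depth. Condition on the reference depths and apply Lemma 7 with $N_1=p(k-1)$.

**Second gate.** The depth of ceiling $j$ at a midpoint is the mean of its depths at the two vertices. It is negative at $(x_{j_2,0}+x^*)/2$. At every other midpoint it is positive, and is determined by the reference depths and step 1. Condition on these and on the policy's random choices. Lemma 7 now applies to the $N_2=(p-1)(k-2)$ midpoints outside group $j_1$.

The number of collisions is therefore at least $U_1+U_2$, where the $U_i$ are independent and uniform on $\{0,\dots,N_i-1\}$. Each satisfies $\Pr[U_i\ge(1-\beta)N_i-1]\ge\beta$, and $N_1+N_2=N$. □

### C.2 Proof of Theorem 4

**Upper bound.** Run Algorithm 1, keeping exactly the edges that are valid in some world of at most $k$ obstacles consistent with the history. No valid edge is removed.

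Map a collision on track $r$ to the point $X\in\mathbb R^p$ formed by $g_r(\eta)$ and the last $p-1$ coordinates of $a_r(\eta)$. Each obstacle's gap is a nonconstant affine function of $X$.

For collision $t$, take a consistent world in which its edge was valid. Let $K_t$ be the open convex set on which all gaps of that world are positive. Then $X_t\in K_t$. Every earlier point lies on the boundary of $K_t$, hence on one of at most $k$ hyperplanes that avoid $X_t$. In particular, the points are distinct.

Let $N_j$ be the largest number of these points in a $j$-dimensional flat, and consider the last point in such a flat. A line through a point of $K_t$ meets its boundary at most twice, so $N_1\le3$. In general the earlier points lie in at most $k$ proper subflats, so $N_j\le1+kN_{j-1}$. By induction, $N_p\le(p+2)k^{p-1}$.

**Lower bound.** Put $d=p-1$, $m=\lfloor k/d\rfloor+1$ and $\delta=1/(6m^2)$. Use coordinates $(x_0,\dots,x_d)$, where $x_0$ is the height. For each word $i\in\{1,\dots,m\}^d$, set $i_0=0$ and define a point $x(i)$ by

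$$x_d=i_d,\qquad x_{j-1}=i_{j-1}+\delta\,(i_j^2-2i_jx_j)\quad(j=d,\dots,1).$$

Downward induction gives $|x_j-i_j|\le\delta(m^2+m/2)\le1/4$. These $m^d$ points are the tops of a single gate from $v_s$ to $v_g$.

For a word $b=(b_1,\dots,b_u)$ with $1\le u\le d$, set $b_0=0$ and define

$$A_j(x)=b_{j-1}+\delta\,(b_j^2-2b_jx_j)-x_{j-1},\qquad F_b=\sum_{j=1}^u\kappa^{j-1}A_j.$$

The coefficient of $x_0$ in $F_b$ is $-1$, so $F_b$ is the gap of a ceiling. If $i_{j-1}=b_{j-1}$, then

$$A_j(x(i))=\delta\big[(b_j-x_j)^2-(i_j-x_j)^2\big].$$

This is zero if $b_j=i_j$, and at least $\delta/2$ otherwise. Thus $F_b(x(i))=0$ when $b$ is a prefix of $i$. Otherwise the first nonzero term of $F_b(x(i))$ is positive. There are finitely many pairs $(b,i)$, so for a small enough $\kappa>0$ all these sums are positive.

World $i$ consists of the ceilings $F_b$ with $b=(i_1,\dots,i_{u-1},b_u)$ and $b_u\ne i_u$. There are $d(m-1)\le k$ of them. None of these words is a prefix of $i$, and every other word of length $d$ has one as a prefix. So post $i$ is valid, while every other post is invalid with $\eta=1$. Choose $i$ uniformly. By Lemma 7, some world forces at least $(m^d-1)/2$ collisions in expectation, and $m>k/d$. □

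### C.3 Proof of Theorem 5

Let $x_1,\dots,x_m$ be equally spaced on the unit circle. Use one gate, with posts from height $-1$ to $0$ above these sites and hubs at $(0,0,-2)$ and $(0,0,-3)$. Choose $i$ uniformly and take the ceiling

$$\ell(x)=\frac{\langle x,x_i\rangle-\cos(\pi/m)}{8m}.$$

We have $\cos(\pi/m)-\cos(2\pi/m)\ge1-\cos(\pi/m)\ge2/m^2$. Hence

$$\ell(x_i)\ge\frac1{4m^3},\qquad-\frac1{4m}\le\ell(x_j)\le-\frac1{4m^3}\quad(j\ne i).$$

Perturb the three coefficients independently and uniformly in $[-\sigma/2,\sigma/2]$, where $\sigma=1/(10m^3)$. The prior is $\sigma$-smooth, and $M=10m^3$ is a valid scale. Each $\ell(x_j)$ moves by at most $3\sigma/2<1/(4m^3)$. So post $i$ is valid, and every other post is invalid with depth less than $1/(2m)$. Every reading therefore rounds to $1$, and Lemma 7 gives the bound. □
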